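# Identifiability of the measurement scale in classical measurement error models without replicates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classical measurement error is additive only on a suitable scale, and that scale is usually guessed or estimated from replicates. We study when a single measurement V determines it. We suppose that T(V) = X + U, where the increasing transformation T and the laws of X and U are all unknown. A companion variable Z, such as a response, is observed, and U is independent of (X, Z).

For errors with a positive density and a characteristic function of order exp(−c|t|^γ), 3/2 ≤ γ ≤ 2, we prove that T is unique up to location and scale outside an explicit exceptional family. When Z takes finitely many values, every member of that family admits a continuum of transformations, so the condition is necessary and sufficient. The threshold 3/2 is sharp. If X is bounded below and the left tail of U is lighter than every exponential, the only exception is independence of V and Z.

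For several covariates that are bounded below and have nonsingular, possibly correlated normal errors, we show that the transformations, the error variance matrix and the joint law of covariates and response are identified up to units exactly when no measurement is independent of the remaining observations. We give strongly consistent estimators based on ranks.

**Keywords and phrases:** Errors-in-variables, identifiability, transformation to additivity, correlated measurement errors, ranks, entire functions.

## 1. Introduction

Most corrections for measurement error start from the classical model

$$W=X+U, \tag{1.1}$$

in which the error U is independent of the true covariate X. The recorded variable V often fails to satisfy this model, so one applies it to a transformation W = T(V). The choice of T determines what is meant by the true covariate, the error variance and the regression on X.

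The established ways of choosing T need additional measurements. Eckert, Carroll and Wang [8] estimate a transformation to additivity from replicates, and the method of [19] for usual dietary intake also uses repeated observations. In [14], nonclassical error is handled with instruments. Nonparametric transformation models [5, 13] identify T from observed regressors that act through a location shift.

Another line of work removes the need for additional measurements, but takes the scale as known. Reiersøl [22] characterized identifiability for linear regression, and [23] treated nonparametric regression. In [24], a normal error variance is identified from a support restriction on X, and [2] developed a Bernstein polynomial estimator on this basis. Unknown error laws are treated under symmetry in [6] and under independence of the error components in [11].

Our starting point is the paper of Kekeç and Van Keilegom [15]. They identify the variance matrix of two correlated normal errors when the covariates are bounded below. In their analysis of the Framingham data, the model is imposed on log(SBP − 50), log(DBP − 30) and log(Glucose − 35). The first transformation comes from [4], and the other two are chosen by analogy. A method designed for data without replicates thus needs an input that is normally obtained from replicates. The marginal law of V cannot supply it, because any continuous law can be transformed into any normal convolution.

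We show that the dependence between V and other observed variables does supply it. The basic model is

$$T(V)=X+U,\qquad U \text{ independent of } (X,Z), \tag{1.2}$$

where only (V, Z) is observed and no regression model links Z to X. For supersmooth errors of order at least 3/2 with positive density, Theorem 2.1 shows that the scale is unique outside an explicit family. The description is exact when Z has finitely many values. Theorems 2.2 and 3.1 show that the support condition of [15] reduces this family to independence, for light-tailed errors of unknown law and for correlated normal errors respectively. To our knowledge, these are the first results that identify a nonparametric transformation to additivity from one measurement without a regression model or a completeness condition.

Related latent variable models include Gaussian mixture copulas [1] and the piecewise affine images of Gaussian mixtures identified in [17]. These use finitely many normal components, whereas the laws in (1.2) are nonparametric. Our proofs instead use the factorization of entire functions under composition.

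Section 2 treats the scale, and Section 3 treats correlated normal errors. Estimators are constructed in Section 4, and Section 5 discusses what remains open.

## 2. Identifiability of the scale

Let V take values in an open interval I, and let Z be a random vector. A *scale* is an increasing homeomorphism T : I → ℝ. Two scales are *equivalent* if one is an affine function of the other. Throughout,

$$1<\gamma\le 2,\qquad \rho=\gamma/(\gamma-1),$$

and c, C denote positive constants that may change from line to line.

We call T *admissible of order γ* if (T(V), Z) has the law of some pair (X + U, Z), where U is independent of (X, Z), has an everywhere positive continuous density, and satisfies

$$|Ee^{itU}|\le C\exp(-c|t|^\gamma),\qquad t\in\mathbb R. \tag{2.1}$$

This is the upper half of the supersmoothness condition of [10]. Normal errors and finite normal mixtures satisfy it with γ = 2. An admissible scale is also admissible of every lower order.

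We call (V, Z) *exceptional of order γ* if there is an increasing homeomorphism S : I → (0, 1) with the following property. For every Borel set B with P(Z ∈ B) > 0, the conditional law of S(V) given Z ∈ B has a density that is positive on (0, 1) and has the form

$$a_B(u)=\sum_{n\ge0}a_{B,n}u^n,\qquad |a_{B,n}|\le C\exp(-cn^\gamma). \tag{2.2}$$

The constants may depend on B. Thus, after one common transformation, all conditional densities of the *observed* variable are polynomials or very rapidly convergent power series.

**Theorem 2.1.**

*(a) Let 3/2 ≤ γ ≤ 2. If (V, Z) is not exceptional of order γ, then all admissible scales of order γ are equivalent.*

*(b) Let 1 < γ ≤ 2, and let Z take finitely many values. If (V, Z) is exceptional of order γ, then it has a continuum of pairwise inequivalent admissible scales of order γ. For γ = 2, their errors can be taken normal.*

*(c) For every γ ∈ (1, 3/2), statement (a) fails for some pair with binary Z.*

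Independent pairs are exceptional: take S to be the distribution function of V. Dependent pairs can be exceptional too. Let X and U be independent N(0, 1/2) variables, V = X + U and Z = 1{X > 0}. Then P(Z = 1 | V) = Φ(V), so Φ(V) has the conditional densities 2u and 2(1 − u). A support restriction excludes such examples.

**Theorem 2.2.** *Suppose that T is admissible of order 3/2, with a representation in which X is bounded below and $Ee^{-sU}<\infty$ for all s > 0. Then all admissible scales of order 3/2 are equivalent to T if and only if V and Z are not independent.*

The competing representations in Theorem 2.2 are subject to no support or tail restriction.

### 2.1. Preliminary results

Write $M(r,f)=\max_{|z|=r}|f(z)|$. We use three classical facts [3, 12, 20, 21].

**(F1) Phragmén–Lindelöf.** A function holomorphic in a sector of opening π/α, continuous up to the sides and of order less than α, is bounded by its supremum on the sides. In particular, a nonconstant entire function of order less than 1/2 is unbounded on every half-line. Moreover, a nonconstant entire function f that is bounded on ℝ satisfies $\liminf_{r\to\infty} r^{-1}\log M(r,f)>0$.

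**(F2) Pólya.** There is c₀ > 0 such that $M(r,A\circ h)\ge M(c_0M(r/2,h),A)$ for all entire A and h with h(0) = 0.

**(F3) Hadamard.** A nonzero entire function of order at most ρ exceeds $\exp(-r^{\rho+1/2})$ in modulus on arbitrarily large circles |z| = r.

Let $\mathcal E_\rho$ be the class of entire functions G that are real and nondecreasing on ℝ and satisfy

$$|G(x+iy)|\le C\exp(C|y|^\rho),\qquad x,y\in\mathbb R. \tag{2.3}$$

For an admissible scale T of order γ, put W = T(V) and

$$F_B(w)=P(W\le w,\ Z\in B),\qquad F(w)=P(W\le w).$$

By (2.1) and Fourier inversion, $F_B'$ is entire, and

$$|F_B'(x+iy)|\le C\int e^{|ty|-c|t|^\gamma}dt\le Ce^{C|y|^\rho}.$$

Integrating vertically shows that $F_B\in\mathcal E_\rho$. The constant in (2.3) depends only on γ and the constants in (2.1). Also, $F_B'>0$ on ℝ whenever P(Z ∈ B) > 0.

The proofs use four lemmas. The first says that two entire curves with a common arc factor through one curve. Its construction is Weierstrass's analytic configuration [25]; see [9] for a related construction of common right factors.

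**Lemma 2.1.** *Let $G=(G_i)_{i\in\mathcal I}$ and $\tilde G=(\tilde G_i)_{i\in\mathcal I}$ be families of entire functions, real on ℝ and not all constant. Suppose that $G=\tilde G\circ g$ near w₀ ∈ ℝ, where g is real analytic and g′(w₀) ≠ 0. Then there are entire functions $h,\tilde h$, real on ℝ, and entire functions $A_i$ such that*

$$G_i=A_i\circ h,\qquad \tilde G_i=A_i\circ\tilde h\qquad(i\in\mathcal I),$$

*and $h=\tilde h\circ g$ near w₀.*

*Proof.* An *element* is a family e = (eᵢ) of holomorphic functions on a common disc about 0 such that t ↦ e(t) is injective. Two elements are equivalent if they differ near 0 by a biholomorphic change of parameter fixing 0. We need two local facts.

(i) *Near any point w, we can write G = e ∘ κ, with e an element, κ holomorphic and κ(w) = 0.*

Choose a local coordinate z in which one nonconstant component equals const + zⁿ. Let m be the greatest common divisor of all positive exponents in the Taylor series of all components. Then G = e(z^m) for a holomorphic family e. If e(t) = e(t′), then t′ = ωt with $\omega^{n/m}=1$. For each such ω ≠ 1, the choice of m implies that some component of e(ωt) − e(t) is not identically zero. That component has no zero in a small punctured disc. Hence e is injective near 0.

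(ii) *If two elements satisfy $e(s_n)=\tilde e(t_n)$, where $(0,0)\ne(s_n,t_n)\to(0,0)$, then they are equivalent.*

Continuity gives $e(0)=\tilde e(0)$, so injectivity makes both sₙ and tₙ nonzero. If eᵢ is nonconstant, then so is $\tilde e_i$. After changing parameters, $e_i(s)=e_i(0)+s^a$ and $\tilde e_i(t)=e_i(0)+t^b$. Write $t_n=z_n^a$. Along a subsequence, $s_n=\omega z_n^b$ for a fixed root of unity ω. The identity theorem gives $e(\omega z^b)=\tilde e(z^a)$ near 0. In a small punctured disc, the left side is b-to-one and the right side is a-to-one. Thus a = b and $e(\omega t)=\tilde e(t)$.

Give the set of equivalence classes the charts t ↦ [e(t + ·)]. The transition maps are holomorphic by definition, and (ii) shows that the space is Hausdorff. The evaluations $\varepsilon_i([e])=e_i(0)$ are holomorphic.

By (i) and (ii), G assigns to each w ∈ ℂ a well-defined class p(w). In the chart of e, the map p equals κ, so p is holomorphic and nonconstant. Also $G_i=\varepsilon_i\circ p$. Define $\tilde p$ from $\tilde G$ in the same way. Then $p=\tilde p\circ g$ near w₀, so $\mathcal S=p(\mathbb C)\cup\tilde p(\mathbb C)$ is a connected Riemann surface.

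The universal cover of $\mathcal S$ is not the sphere, since $\mathcal S$ carries a nonconstant holomorphic function. It is not the disc, by Liouville's theorem applied to a lift of p. Uniformization therefore gives a covering $\Pi:\mathbb C\to\mathcal S$. Lift p and $\tilde p$ to h and $\tilde h$ with $h(w_0)=\tilde h(g(w_0))$, and set $A_i=\varepsilon_i\circ\Pi$. This gives all the stated identities.

It remains to make h real. The map $[e]\mapsto[t\mapsto\overline{e(\bar t)}]$ is an antiholomorphic involution of $\mathcal S$ that sends p(w) to $p(\bar w)$. It lifts to a map $J(z)=a\bar z+b$ fixing h(w₀). Uniqueness of lifts gives $J(h(\bar w))=h(w)$. So h(ℝ) lies in the fixed set of J, which is contained in a line. After a complex affine change of coordinate on the cover, h is real on ℝ. Then $\tilde h$ is real on an interval, and hence on ℝ. □

**Lemma 2.2.** *Let T be admissible of order γ ∈ [3/2, 2]. Let $\mathcal B$ be a π-system that generates the Borel sets and contains the whole space. Suppose that*

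$$F_B=\tilde F_B\circ g\qquad(B\in\mathcal B)$$

*on an open interval, where g is real-valued and $\tilde F_B\in\mathcal E_\rho$. Then g is affine, or (V, Z) is exceptional of order γ.*

*Proof.* We omit the subscript B for the whole space. The function $\tilde F$ is nonconstant, analytic and nondecreasing, so it is strictly increasing. Hence $g=\tilde F^{-1}\circ F$ is real analytic with nonzero derivative near some point. Lemma 2.1 gives

$$F_B=A_B\circ h,\qquad \tilde F_B=A_B\circ\tilde h\qquad(B\in\mathcal B).$$

Both h and $\tilde h$ are injective on ℝ, because F and $\tilde F$ are.

*Step 1: if h or $\tilde h$ is a polynomial, it is affine.* It suffices to treat h. Its degree m is odd, and we may suppose that it is increasing. Since h(ℝ) = ℝ, the function A is real and bounded on ℝ.

Suppose that m ≥ 3. Every z equals h(w) for some w with $|w|\le C(1+|z|)^{1/m}$. As ρ ≤ 3, (2.3) shows that A has exponential type. If $z=re^{i\theta}$, with 0 < θ < π fixed and r large, we can choose w with $|\mathrm{Im}\,w|\le C\theta r^{1/m}$, where C does not depend on θ. Therefore

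$$|A(re^{i\theta})|\le C\exp(C\theta^3r)\qquad\text{for large } r.$$

Given δ > 0, choose θ with Cθ³ < δ sin θ. Then $A(z)e^{i\delta z}$ is bounded on the rays of argument 0, θ and π. By (F1), it is bounded in the two sectors between them. By (F1) again, it is bounded in the upper half-plane by $\sup_{\mathbb R}|A|$. Letting δ → 0 and reflecting shows that A is bounded on ℂ, hence constant. This is a contradiction.

*Step 2: if h or $\tilde h$ is transcendental, A has order zero.* A transcendental function has maximum modulus eventually larger than every power of r. By (F2), applied after subtracting its value at 0, we get $\log M(r^N,A)=O(r^\rho)$ for every N.

If h is affine, then A is bounded on ℝ and cannot have order zero, by (F1). Steps 1 and 2 then show that $\tilde h$ is affine. Thus $F=\tilde F\circ\tilde h^{-1}\circ h$, and g is affine.

*Step 3: the remaining case.* Now h is transcendental and A has order zero. Since A is bounded on the interval h(ℝ), (F1) shows that this interval is bounded. After a real affine change, h increases from 0 to 1.

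The last part of (F1) gives $M(r,h)\ge e^{cr}$ for large r. By (F2) and (2.3), any entire function $A_B$ with $F_B=A_B\circ h$ satisfies

$$\log M(R,A_B)\le C\{1+(\log R)^\rho\},\qquad R\ge1, \tag{2.4}$$

with C independent of B. The sets B for which such an $A_B$ exists are closed under proper differences. By (2.4) and Montel's theorem, they are also closed under increasing unions. The π–λ theorem shows that they include all Borel sets.

Put S = h ∘ T, so that $P(S(V)\le u,Z\in B)=A_B(u)$. Cauchy's inequality with $\log R=\epsilon n^{\gamma-1}$ bounds the nth Taylor coefficient of $A_B$ by

$$\exp\{C+(C\epsilon^\rho-\epsilon)n^\gamma\}.$$

For small ε, this gives (2.2) for $A_B'/P(Z\in B)$. Positivity follows from $A_B'(h)h'=F_B'>0$. □

The next lemma constructs errors. It uses the differential inversion operator of Hirschman and Widder [26].

**Lemma 2.3.** *Let $f_1,\dots,f_k$ be positive probability densities that extend to entire functions satisfying*

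$$|f_i(x+z)|\le Ce^{C|z|^\rho}f_i(x),\qquad x\in\mathbb R,\ z\in\mathbb C. \tag{2.5}$$

*Then they have a common convolution factor that has a positive continuous density and satisfies (2.1). For γ = 2, this factor can be taken normal.*

*Proof.* For γ = 2, let U₀ be standard normal. For γ < 2, let $U_0=\sum_{j\ge1}j^{-1/\gamma}L_j$, with independent standard Laplace variables $L_j$. In both cases U₀ has a positive continuous density. The reciprocal of its characteristic function is

$$\Psi(t)=e^{t^2/2}\qquad\text{or}\qquad \Psi(t)=\prod_{j\ge1}(1+t^2j^{-2/\gamma}).$$

For real t the product is at least $2^{\lfloor|t|^\gamma\rfloor}$, so (2.1) holds. Comparison with an integral gives $\log|\Psi(t)|\le C|t|^\gamma$ on ℂ.

Write $\Psi(t)=\sum_n\psi_nt^n$, where ψ₀ = 1 and only even n occur. Cauchy's inequality on circles of radii $n^{1/\gamma}$ and $n^{1/\rho}$ gives a constant K such that, for n ≥ 1 and real x,

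$$|\psi_n|\le K^nn^{-n/\gamma},\qquad |f_i^{(n)}(x)|\le K^nn^{n/\gamma}f_i(x).$$

Take τ = 1/(3K²) and define

$$\mu_i=\sum_{n\ge0}(-1)^n\psi_{2n}\tau^{2n}f_i^{(2n)}.$$

The series converges in L¹, and $|\mu_i-f_i|\le f_i/2$. Its Fourier transform is $\Psi(\tau t)\hat f_i(t)$. Thus μᵢ is a probability density, and fᵢ is its convolution with the law of τU₀. □

**Lemma 2.4.** *Let T be admissible of order γ, with X bounded below and $m(s)=Ee^{-sU}<\infty$ for all s > 0. If (V, Z) is exceptional of any order, then V and Z are independent.*

*Proof.* By shifting T, we may assume that X ≥ 0. Fix B, and put $A_B(u)=P(S(V)\le u,Z\in B)$ and $A(u)=P(S(V)\le u)$. Both are analytic at 0, and $0\le A_B\le A$ on (0, 1). If A vanishes to order k at 0, there is therefore ν ∈ [0, 1] with $A_B-\nu A=O(u^{k+1})$. With η = 1 + 1/k, this gives

$$|F_B(w)-\nu F(w)|\le CF(w)^\eta,\qquad w\in\mathbb R. \tag{2.6}$$

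Consider

$$L(s)=E\big[e^{-sX}(1\{Z\in B\}-\nu)\big],$$

which is holomorphic and bounded by 1 in the right half-plane. For real s > 0, Markov's inequality gives $F(w)\le e^{sw/\eta}m(s/\eta)$. Hence

$$\begin{aligned}
|L(s)|\,m(s)&=\Big|s\int e^{-sw}\{F_B(w)-\nu F(w)\}\,dw\Big|\\
&\le C\,m(s/\eta)^{\eta-1}\,s\int e^{-sw/\eta}F(w)\,dw\ \le\ C\,m(s/\eta)^\eta.
\end{aligned}$$

The function $\kappa(s)=s^{-1}\log m(s)$ is nondecreasing, and we have shown that

$$|L(s)|\le C\exp\big[-s\{\kappa(s)-\kappa(s/\eta)\}\big].$$

Put $\Delta(t)=\kappa(t\sqrt\eta)-\kappa(t)\ge0$. It follows that $|L|\le Ce^{-t\Delta(t)}$ on the segment $[t\sqrt\eta,t\eta]$, where we may take C ≥ 1.

Suppose that L(s₀) ≠ 0 for some s₀ > 0. Let ω be the harmonic measure of $[\sqrt\eta,\eta]$ in the right half-plane slit along that segment. By Hopf's lemma, ω(x) ≥ cx for 0 < x ≤ 1. The two-constants theorem [21] gives, for t ≥ s₀,

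$$\log(|L(s_0)|/C)\le-t\Delta(t)\,\omega(s_0/t)\le-cs_0\Delta(t).$$

So Δ is bounded on [s₀, ∞), and consequently κ(s) = O(log s). Markov's inequality with $s=x^{\rho+1}$ now yields

$$P(U\le-x)\le\exp[-s\{x-\kappa(s)\}]\le\exp(-x^{\rho+1})$$

for all large x. The distribution function of U belongs to $\mathcal E_\rho$, so this contradicts (F3).

Thus L vanishes on (0, ∞). By uniqueness of Laplace transforms, P(Z ∈ B | X) = ν almost surely. As B was arbitrary, X is independent of Z. Since U is independent of (X, Z), so is X + U. □

### 2.2. Proofs of the theorems

*Proof of Theorem 2.1.* (a) For two admissible scales T and $\tilde T$, apply Lemma 2.2 with $g=\tilde T\circ T^{-1}$.

(b) For λ > 0, define

$$p_\lambda(w)=\frac{\cosh\lambda-\cos\lambda w}{\pi\sinh\lambda\,(1+w^2)},\qquad h_\lambda(w)=\int_{-\infty}^wp_\lambda(x)\,dx.$$

The function $p_\lambda$ is a probability density, comparable to (1 + x²)⁻¹ on ℝ. It is entire, because its numerator vanishes at ±i, and

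$$|p_\lambda(x+iy)|\le Ce^{\lambda|y|}(1+x^2)^{-1}.$$

Both $h_\lambda(x)$ and $1-h_\lambda(x)$ are at least c/(1 + |x|). Vertical integration therefore gives

$$|h_\lambda(x+iy)|\le Ce^{\lambda|y|}h_\lambda(x),\qquad |1-h_\lambda(x+iy)|\le Ce^{\lambda|y|}\{1-h_\lambda(x)\}. \tag{2.7}$$

Let a be one of the finitely many conditional densities of S(V) given Z. Write $a(u)=u^r(1-u)^sb(u)$, with r, s nonnegative integers and b entire and positive on [0, 1]. By (2.2), b satisfies a bound of the form (2.4).

On the scale $T_\lambda=h_\lambda^{-1}\circ S$, the corresponding density is $f=a(h_\lambda)p_\lambda$. By (2.7),

$$|f(x+iy)|\le Ce^{C|y|^\rho}f(x).$$

On each real half-line, f is comparable to a power of 1 + |x|. Hence $f(x+x')\le C(1+|x'|)^Nf(x)$ for some N and all real x, x′. This proves (2.5), and Lemma 2.3 shows that $T_\lambda$ is admissible.

If $T_\lambda$ and $T_\mu$ are equivalent, then $p_\lambda(w)=\alpha p_\mu(\alpha w+\beta)$ for some α > 0 and β. The ratio of the upper and lower limits of $w^2p_\lambda(w)$ at infinity is coth²(λ/2), and it is unchanged by such a substitution. Hence λ = μ.

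(c) Here ρ > 3. Choose an even integer p with p/(p − 1) ≤ ρ/3. Let k be the characteristic function of the density proportional to $\exp(-x^p)$. Both k and k′ are entire and bounded by $C\exp(C|z|^{\rho/3})$. For |θ| ≤ π/(4p) and real r, rotating the contour gives

$$k(re^{i\theta})=ce^{-i\theta}\int e^{irx}\exp(-e^{-ip\theta}x^p)\,dx.$$

So k and k′ decrease faster than every power, uniformly in the double sector $D=\{|\arg(\pm z)|\le\pi/(4p)\}$.

Let Z take the values 0 and 1 with equal probability, and give V the conditional densities

$$a_0(v)=c\,\frac{1-k(v)}{v^2},\qquad a_1(v)=a_0(v)+\epsilon k'(v),$$

where c normalizes a₀. For small ε > 0, both are entire probability densities comparable to (1 + v²)⁻¹ on ℝ. Both are $O(|v|^{-2})$ in D.

Let Q(w) be either w or w³ + w, let m be its degree, and put $f_i=(a_i\circ Q)Q'$. On ℝ, fᵢ is comparable to $(1+|w|)^{-m-1}$. The polynomial Q maps the distant part of a narrower double sector into D. Outside that narrower sector, |w| ≤ C|Im w|. Combining the two regions gives

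$$|f_i(w)|\le C(1+|w|)^{-m-1}\exp(C|\mathrm{Im}\,w|^\rho),\qquad w\in\mathbb C.$$

This implies (2.5). By Lemma 2.3, both the identity and the inverse of w³ + w are admissible of order γ, and they are not equivalent.

Finally, let G₀ and G₁ be the conditional distribution functions of V. If the pair were exceptional, both would be analytic functions of S(v) near 0. Since they are distinct, we would have $|G_1-G_0|\ge cG_0^N$ near −∞ for some N. But G₀(v) is comparable to 1/|v| there, whereas G₁ − G₀ = εk decreases faster than every power. So the pair is not exceptional. □

*Proof of Theorem 2.2.* If V and Z are dependent, combine Lemma 2.4 with Theorem 2.1(a). If they are independent, let $F_V$ be the distribution function of V. Then $G^{-1}\circ F_V$ is admissible for the distribution function G of every finite normal mixture, and these scales are not all equivalent. □

## 3. Identifiability under correlated normal errors

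We now return to the model of [15], in any dimension d ≥ 1 and with unknown scales:

$$T(V):=\big(T_1(V_1),\dots,T_d(V_d)\big)^\top=X+U,\qquad U\sim N_d(0,\Sigma). \tag{3.1}$$

We observe (V, Y), where $Y\in\mathbb R^\ell$ contains any responses and error-free covariates and may be absent. We assume that

$$U\text{ is independent of }(X,Y),\quad \Sigma\text{ is positive definite},\quad\text{each }X_j\text{ is bounded below}. \tag{3.2}$$

The lower bounds are unknown, and X need not have a density or moments. Write $Z_j=(V_{-j},Y)$ for the observations other than $V_j$.

**Theorem 3.1.** *Suppose that (3.1)–(3.2) hold.*

*(a) Assume that no $V_j$ is independent of $Z_j$. Then every other representation of the law of (V, Y) satisfying (3.1)–(3.2) has*

$$\tilde T=DT+b,\qquad\tilde\Sigma=D\Sigma D,\qquad(\tilde X,Y)\overset{d}{=}(DX+b,Y)$$

*for some positive diagonal matrix D and some $b\in\mathbb R^d$.*

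*(b) If $V_j$ is independent of $Z_j$, then every law bounded below and every positive variance occur together, as the law of $\tilde X_j$ and the variance of $\tilde U_j$, in some such representation.*

Part (a) identifies the error correlations, and it identifies the regression of Y on X up to the units of X. When variances exist, it also identifies the reliability ratios $\mathrm{Var}(X_j)/\mathrm{Var}(X_j+U_j)$. For d = 2 without a response, it says that any copula of the model other than the independence copula determines the law of (X, U) up to units.

Positive definiteness cannot be dropped. If X₁ = X₂ and U₁ = U₂, the second measurement adds nothing to the first.

The proof needs one more lemma, because Lemma 2.4 does not allow the error to be correlated with the companion variable.

**Lemma 3.1.** *Under (3.1)–(3.2), the scale $T_j$ is admissible of order 2 for $(V_j,Z_j)$. If this pair is exceptional of any order, then $V_j$ and $Z_j$ are independent.*

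*Proof.* The residual $U_j-E(U_j\mid U_{-j})$ is normal with variance $1/(\Sigma^{-1})_{jj}$, and it is independent of $(X,Y,U_{-j})$. This gives admissibility.

For the second assertion, rescale so that Var(Uⱼ) = 1. Put W = T(V), and replace $Z_j$ by the equivalent variable $Z=(W_{-j},Y)$. Write $U_{-j}=\beta U_j+U'$, with U′ independent of $U_j$, and set

$$\xi=(X_{-j}-\beta X_j+U',\,Y),\qquad\bar\beta=(\beta,0).$$

Then $Z=\xi+\bar\beta W_j$, and $(X_j,\xi)$ is independent of $U_j$. The conditional law of $(X_j,\xi)$ given $W_j=w$ is

$$P_w(dx,d\xi)\propto e^{wx-x^2/2}P(dx,d\xi).$$

Let $Q_w$ be the law of $\xi+\bar\beta w$ under $P_w$. This is the conditional law of Z given $W_j=w$. It is continuous in w in total variation, since U′ is nonsingular normal whenever d > 1.

Suppose that the pair is exceptional. With $A_B$ and A as in Lemma 2.4,

$$Q_w(B)=\frac{A_B'(u)}{A'(u)},\qquad u=S(T_j^{-1}(w)).$$

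This ratio is meromorphic near u = 0 and bounded for 0 < u < 1. So $Q_w(B)$ has a limit ν(B) as w → −∞, for every Borel set B. By Nikodym's convergence theorem [7, Section III.7], a setwise limit of a sequence of probability measures is a probability measure. Hence ν is one.

Let q be the essential infimum of $X_j$. Under $P_w$, the variable $X_j$ tends to q in probability as w → −∞. Since

$$\frac{dP_{w-1}}{dP_w}=\frac{e^{-(x-q)}}{E_{P_w}e^{-(X_j-q)}},$$

the total variation distance between $P_{w-1}$ and $P_w$ tends to zero. Therefore $Q_{w-1}(B)-Q_w(B+\bar\beta)\to0$, and $\nu(B)=\nu(B+\bar\beta)$ for every B. No probability measure is invariant under a nonzero translation, so β = 0.

Now $U_j$ is independent of $(X_j,Z)$, and Lemma 2.4 applies. □

*Proof of Theorem 3.1.* (a) Lemma 3.1 and Theorem 2.1(a) give $\tilde T=DT+b$. After changing units, we may assume that $\tilde T=T$.

What remains is the known-scale problem, solved in [24] for d = 1 and in [15] for d = 2. The following argument covers all d. For $a\in[0,\infty)^d$, the variable $a^\top X$ is bounded below and lies below some constant with positive probability. Hence $\log Ee^{-sa^\top X}=O(s)$ as s → ∞, and

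$$a^\top\Sigma a=\lim_{s\to\infty}2s^{-2}\log Ee^{-sa^\top W}. \tag{3.3}$$

This determines Σ. Dividing the characteristic function of (W, Y) by that of U then determines the law of (X, Y).

(b) Keep $(X_{-j},U_{-j},Y)$. Choose $\tilde X_j$ and $\tilde U_j$ with the prescribed laws, independently of each other and of the retained variables. Take $\tilde T_j=G^{-1}\circ F_{V_j}$, where G is the distribution function of $\tilde X_j+\tilde U_j$. □

## 4. Estimation

Let $(V_i,Y_i)$, i = 1, …, n, be an i.i.d. sample. We consider two settings.

**(I)** Here d = 1 and Z = Y. For a specified γ ∈ [3/2, 2], the scale T is admissible of order γ and the pair is not exceptional of order γ.

**(II)** Here (3.1)–(3.2) hold and no $V_j$ is independent of $Z_j$. We put γ = 2.

We fix the units by requiring each $W_j$ to have lower and upper quartiles −1 and 1. A *candidate* θ consists of a law for (X, Y) and a law for an independent error U, such that W = X + U has this normalization. For N = 1, 2, …, define increasing classes $\Theta_N$ as follows.

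- In setting (I), U has a positive continuous density and $|Ee^{itU}|\le N\exp(-|t|^\gamma/N)$.
- In setting (II), U is centered normal, the eigenvalues of its variance matrix lie in [1/N, N], and $X\in[-N,\infty)^d$.

Let $F_{\theta,j}$ be the distribution function of $W_j$ under θ. Let $R_{ij}$ be the rank of $V_{ij}$ in the jth coordinate. Define

$$\begin{aligned}
H_\theta(u,y)&=P_\theta\big(F_{\theta,j}(W_j)\le u_j\text{ for all }j,\ Y\le y\big),\\
\hat H_n(u,y)&=n^{-1}\sum_{i=1}^n1\{R_{ij}/n\le u_j\text{ for all }j,\ Y_i\le y\}.
\end{aligned}$$

Take the smallest N for which some $\theta\in\Theta_N$ satisfies

$$\|H_\theta-\hat H_n\|_\infty\le n^{-1/3}, \tag{4.1}$$

and let $\hat\theta_n$ be any such candidate. If there is none, choose an arbitrary candidate. This is a rank version of the minimum distance approach of [24]. With $\hat F_{V_j}$ the empirical distribution function of $V_j$, put

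$$\hat T_j=F_{\hat\theta_n,j}^{-1}\circ\hat F_{V_j}.$$

**Theorem 4.1.** *With probability one, the following hold for every choice of the candidates $\hat\theta_n$.*

*(a) In settings (I) and (II), $\hat T_j\to T_j$ uniformly on compact subsets of its domain, for each j.*

*(b) In setting (II), the fitted variance matrix converges to Σ, and the fitted law of (X, Y) converges weakly to the true law.*

*Proof.* Let H correspond to the true candidate. It is Lipschitz in u, and

$$|R_{ij}/n-F_{V_j}(V_{ij})|\le\|\hat F_{V_j}-F_{V_j}\|_\infty.$$

Kiefer's inequality [16] bounds by $Ce^{-cn\epsilon^2}$ the probability that a multivariate empirical distribution function has uniform error above ε. With the Borel–Cantelli lemma, these facts give $\|\hat H_n-H\|_\infty=o(n^{-1/3})$ almost surely. We work on this event, on which we may also assume that each $\hat F_{V_j}$ converges uniformly.

The true candidate lies in some $\Theta_{N_0}$ and eventually satisfies (4.1). Hence $\hat\theta_n\in\Theta_{N_0}$ for large n, and $H_{\hat\theta_n}\to H$ uniformly.

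(a) Fix j. Write $F_n=F_{\hat\theta_n,j}$, and let F be the true distribution function of $W_j$. For $b=(u_{-j},y)$, with the value +∞ allowed in y, write H(u, b) for H with jth argument u. The functions

$$G_{n,b}(w)=H_{\hat\theta_n}(F_n(w),b)$$

have the form $F_B$ under $\hat\theta_n$. They therefore satisfy (2.3) with a constant independent of n and b. In setting (II), this uses the residual in Lemma 3.1, whose variance is at least 1/N₀.

By Montel's theorem, any subsequence has a further subsequence along which $F_n\to\tilde F\in\mathcal E_\rho$ locally uniformly. We have $\tilde F(-1)=1/4$ and $\tilde F(1)=3/4$. Along this subsequence, $G_{n,b}\to H(\tilde F(\cdot),b)$ on ℝ. By Vitali's theorem, each of these limits extends to a member of $\mathcal E_\rho$.

On [−1, 1], put $g=\tilde F^{-1}\circ F$. Then

$$H(F(w),b)=H(\tilde F(g(w)),b)\qquad\text{for every }b.$$

The events indexed by b form a generating π-system that contains the whole space. The true pair is not exceptional, by assumption in (I) and by Lemma 3.1 in (II). Lemma 2.2 shows that g is affine. It fixes ±1, so it is the identity, and $\tilde F=F$ by analyticity.

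Thus Fₙ → F along the whole sequence. As F is continuous and strictly increasing, $F_n^{-1}\to F^{-1}$ locally uniformly on (0, 1). This proves (a).

(b) The convergence of $H_{\hat\theta_n}$ and of all the margins shows that the fitted law of (W, Y) converges weakly to the true one. Take any subsequence along which the fitted variance matrices converge, say to $\tilde\Sigma$. The characteristic functions of the fitted laws of (X, Y) then converge to

$$Ee^{i(t^\top W+s^\top Y)}\exp(t^\top\tilde\Sigma t/2),$$

which is continuous. By Lévy's theorem, these laws have a weak limit, under which $X\in[-N_0,\infty)^d$. Formula (3.3) gives $\tilde\Sigma=\Sigma$, so that limit is the true law. The fitted matrices lie in a compact set, and (b) follows. □

## 5. Discussion and future research

For sufficiently smooth errors, and outside the family (2.2), the scale of additivity is determined by the joint law of one measurement and a companion variable. In the model of [15] with a nonsingular error variance matrix, dependence between the two blood pressures is enough to identify both transformations and the error correlation. Under (3.1)–(3.2), a variable such as glucose, whose error is independent of the others, is covered as soon as it is associated with the remaining observations.

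The results have three limits.

First, Theorems 2.1 and 2.2 identify the scale only. Separating X from an error of unknown law needs further assumptions, such as those of [6, 11, 23]. These can be applied once the scale is known.

Second, the converse in Theorem 2.1(b) is proved for a companion variable with finitely many values. For a general companion, our construction would need (2.5) to hold uniformly over the conditional densities.

Third, Theorem 4.1 gives consistency, but neither a rate nor an efficient algorithm. With a known scale and a bounded covariate, the minimax rate for a normal error variance is already logarithmic [18]. We do not know whether an unknown scale worsens that rate. A rank likelihood based on the Bernstein model of [15] would be a natural practical procedure to study.
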